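# PIECEWISE-SMOOTH COVARIANCE ESTIMATION AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A covariance surface on an ordered grid can be dense and still have few slope changes. A recent oracle inequality for this model charges each change $\log p/n$ times the square of a support-dependent Green scale. We show that, on an equally spaced grid, this scale makes the resulting bound at least of order $p^2/n$. We then determine the optimal rate. For at most $s$ slope changes, unit sub-Gaussian scale and a grid of bounded mesh ratio, the minimax squared Frobenius risk is of order

$$\min\Big\{\frac sn\log\big(e\min\{s,p^2/s\}\big),\ s,\ p\Big\}$$

for all $n\ge2$, $p\ge3$ and $1\le s\le p^2$. In particular, it is $O(s\log(es)/n)$ in every dimension. A polynomial-time estimator attains this rate without knowing $s$, through an oracle inequality with no Green scale, curvature condition or sample-size restriction. We also prove that folded-concave regularization, in the regime previously analyzed, can lose a polynomial factor however it is tuned.

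## 1 INTRODUCTION

When variables are indexed by time or maturity, their covariances often vary linearly over long stretches and bend at a few places. Anonymous (2027) models this by requiring a masked second-difference vector $L\Sigma^\star$ to be sparse, and estimates $\Sigma^\star$ by folded-concave regularization. The main theorem of that paper (Theorem 5.3, with Corollary 5.4) gives squared Frobenius error of order

$$\frac{\overline K+\log p+C_L^2\,g_{\mathcal A}^2\,K\log p}{n}.\tag{1}$$

Here $K$ counts the slope changes, $\overline K$ is the dimension of the oracle model, $C_L\ge\|L\|_{\rm op}$, and the Green scale $g_{\mathcal A}$ is the largest column norm of a pseudoinverse.

Reading (1) as a cost of $\log p/n$ per change requires $g_{\mathcal A}$ to be bounded. In fact, on the unit grid, the numerator is at least $cp^2$ whenever $K\ge1$. The guarantee is then no better than that of the sample covariance.

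We find the optimal rate from two structural facts. First, a surface with $K$ slope changes is bilinear on each of $O(K+1)$ simple regions, which dynamic programming can search. Second, such a covariance matrix has effective dimension $O(K+1)$, so locating the changes costs $\log K$ rather than $\log p$.

Our contributions are the following.

- We prove an oracle inequality for a new polynomial-time estimator, under the same sub-Gaussian assumption. It covers approximate sparsity and has leading constant $1+\eta$.
- We obtain matching upper and lower minimax bounds for every sample size, dimension and sparsity level.
- We show that a change of estimator is necessary. In a Gaussian example with $K\le4p$, folded-concave regularization has error at least of order $p^{3/2}/n$, while ours has risk $O(p\log p/n)$.

## 2 RELATED WORK

**Structured Covariance Estimation.** The model and the masked operator are due to Anonymous (2027), the closest work to ours. Bigot et al. (2010) study covariance estimation by model selection. Dimension-free Frobenius bounds for the sample covariance have order $(\operatorname{tr}\Sigma^\star)^2/n$ (Puchkin et al., 2023), which can be $s^2/n$ on our class.

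**Sparse Differences.** Pseudoinverse column norms also govern the bounds for total variation denoising of Hütter & Rigollet (2016). Sadhanala et al. (2021) give minimax theory for $\ell_1$ balls of higher-order lattice differences. For $s$ nonzero first differences on a graph with edge set $E$, Fan & Guan (2018) attain $s\log(e|E|/s)$ in polynomial time, with independent Gaussian noise and known $s$. We treat second differences, dependent noise and unknown $s$, and the optimal logarithm is different.

**Adaptive Partitions.** Optimal tree fits were developed by Donoho (1997) and Chatterjee & Goswami (2021). The latter's oracle inequality charges each cell the logarithm of the lattice size. We borrow dyadic rings from Cohen et al. (1999) and level-by-level approximation budgets from Birgé & Massart (2000). Our interpolation along clean rows and columns is related to bivariate low-degree testing (Polishchuk & Spielman, 1994) and to Poincaré inequalities with a small jump set (De Giorgi et al., 1989).

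## 3 PROBLEM FORMULATION

This section recalls the model and constructs the estimator. Section 4 treats computation, Section 5 states the guarantees, and the appendices contain the proofs.

### 3.1 Data and the masked operator

We observe $n\ge2$ independent copies of a centered vector $x\in\mathbb R^p$, $p\ge3$, with covariance $\Sigma^\star$. Rescale the grid $m_1<\dots<m_p$ so that its spacings lie in $[1,\kappa]$. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$.

Let $\mathbb S(p)$ denote the symmetric matrices and let $\mathcal P=\{(i,j):2\le i\le p-1,\ j\in[p]\setminus\{i\}\}$. For $(i,j)\in\mathcal P$, set

$$(L\Sigma)_{(i,j)}=\frac1{m_{i+1}-m_{i-1}}\left(\frac{\Sigma_{i+1,j}-\Sigma_{ij}}{m_{i+1}-m_i}-\frac{\Sigma_{ij}-\Sigma_{i-1,j}}{m_i-m_{i-1}}\right).$$

Write $\mathcal A=\operatorname{supp}(L\Sigma^\star)$ and $K=|\mathcal A|$. We identify symmetric matrices with functions on $\Delta=\{(i,j):i\le j\}$. The elements of $\mathcal P$ then correspond exactly to the *stencils*: triples of consecutive points in a row or column of $\Delta$.

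### 3.2 Cells and rings

Bisect $[p]$ recursively into intervals whose sizes differ by at most one, leaving singletons intact, down to depth $J=\lceil\log_2p\rceil$. An interval of depth $d$ has $\lfloor\ell_d\rfloor$ or $\lceil\ell_d\rceil$ elements, where $\ell_d=p2^{-d}$.

A *cell* of depth $d$ is a nonempty set $Q=(I\times I')\cap\Delta$ with $I,I'$ of depth $d$. We write $\ell_Q=\ell_d$. The cells form a tree, stopped at one-point cells, in which each internal node has two to four children. Let $D$ be the largest depth with $\ell_D\ge100$, or $D=0$ if $p<100$.

A *ring* is a cell $Q$, or a difference $Q\setminus Q'$ whose *hole* $Q'$ is a proper subcell. A *ring partition* of $Q$ is, recursively, one of the following:

1. the partition $\{Q\}$;
2. a ring $Q\setminus Q'$ together with a ring partition of $Q'$;
3. a union of ring partitions of the children of $Q$.

For $R\subseteq\Delta$, let $\mathcal B_R$ consist of the symmetric matrices that vanish on $\Delta\setminus R$ and equal $f(m_i,m_j)$ on $R$, for some *bilinear* $f\in\operatorname{span}\{1,u,v,uv\}$.

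Fix $0\le h\le D$ and choose a ring partition of every depth-$h$ cell. Call a ring *extra* if it is not a whole depth-$h$ cell. The model $\mathcal M(h,k)$ is the union of the spaces $\bigoplus_R\mathcal B_R$ over all choices with at most $k$ extra rings. It equals $\mathbb S(p)$ when $k\ge p^2$.

### 3.3 Proposed estimator

Let $\varsigma$ be the sub-Gaussian scale of Assumption 5.1 below, and put

$$\sigma^2=\varsigma^4/n,\qquad\phi(u)=u+u^2/n.$$

Fix a confidence parameter $t\ge1$ and $\eta\in(0,1]$. Let $S_1,S_2$ be the averages of $x_ix_i^\top$ over two halves of the sample. For $\theta=(h,k)$ with $0\le h\le D$ and $k\in\{1,2,4,\dots,4^J\}$, define

$$\widehat B_\theta\in\arg\min_{B\in\mathcal M(h,k)}\|S_1-B\|_F^2,\qquad w_\theta=\max\{2^h,k\wedge p\},\qquad\omega_\theta=w_\theta\,\phi(t+\log w_\theta).$$

With $A=A(\kappa)$ a sufficiently large fixed constant, select

$$\widehat\theta\in\arg\min_\theta\Big\{\|S_2-\widehat B_\theta\|_F^2+A\eta^{-1}\sigma^2\omega_\theta\Big\}.\tag{2}$$

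The estimator $\widehat\Sigma$ is $\widehat B_{\widehat\theta}$ with its eigenvalues clipped to $[0,2\varsigma^2]$.

## 4 DYNAMIC PROGRAMMING ALGORITHM

For each cell $Q$ and $k\le|Q|$, tabulate the least residual sum of squares over ring partitions of $Q$ with at most $k$ rings. The three cases of Section 3.2 give a bottom-up recursion.

There are $O(|Q|)$ rings with outer cell $Q$. Fitting one and combining it with the table of its hole costs $O(|Q|)$, and $\sum_Q|Q|^2=O(p^4)$. Merging the tables of disjoint sets of sizes $a,a'$ costs $O(aa')$. Charging this to pairs of points bounds all merges of children by $O(p^4)$.

For each $h$, finally merge the depth-$h$ tables, counting an undivided cell as zero rings. This also costs $O(p^4)$, and backtracking recovers the fits. We have shown the following.

**Theorem 4.1 (Exact computation).** *The estimator $\widehat\Sigma$ can be computed with $O(np^2+p^4\log p)$ arithmetic operations and one eigendecomposition.*

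## 5 STATISTICAL PROPERTIES

### 5.1 Sampling and effective dimension

We use the sampling assumption of Anonymous (2027).

**Assumption 5.1.** $\mathbb P(|u^\top x|>z)\le2e^{-z^2/\varsigma^2}$ for all unit vectors $u$ and all $z\ge0$.

It implies $\|\Sigma^\star\|_{\rm op}\le2\varsigma^2$. It does not imply the Hanson–Wright inequality invoked in Lemmas C.1 and C.2 of that paper. Indeed, if $x$ is a standard Gaussian vector times an independent Bernoulli$(1/2)$ variable and $H=I/\sqrt p$, then $\|H\|_F=1$ but $\operatorname{Var}(x^\top Hx)\ge p/4$. Our proofs do not use that inequality.

Let $\psi_1,\dots,\psi_p$ be the Haar basis of our bisection. It consists of the normalized constant vector and, for each interval that is split, a unit vector supported there, constant on each half and summing to zero. Define

$$r=\sum_{a=1}^p\big(\psi_a^\top\Sigma^\star\psi_a/\varsigma^2\big)^{2/3},\qquad\Lambda_k=\log\min\{k+r,\ 1+p^2/k\}.$$

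The estimator does not use $r$. Lemma A.4 shows that $r\le C(K+1)$.

### 5.2 Oracle inequality

**Theorem 5.2 (Oracle inequality).** *Under Assumption 5.1, with probability at least $1-e^{-t}$,*

$$\|\widehat\Sigma-\Sigma^\star\|_F^2\le\inf\left\{(1+\eta)\|\Sigma-\Sigma^\star\|_F^2+\frac C\eta\left[\sigma^2k\,\phi(t+\Lambda_k)+\sigma^2b^2\phi(t)+\frac{p^2\|(L\Sigma)_{T^c}\|_1^2}{b^2k}\right]\right\}.\tag{3}$$

*The infimum is over $\Sigma\in\mathbb S(p)$, $T\subseteq\mathcal P$, and real $k\ge\max\{1,|T|\}$ and $b\in[1,p]$. The same right side bounds $\mathbb E\|\widehat\Sigma-\Sigma^\star\|_F^2$.*

The first term in brackets pays for slope changes of arbitrary size. The other two pay for the remaining curvature, and reduce to $\sigma^2\phi(t)$ under exact sparsity with $b=1$. For example, if $t=2\log p$, $\eta=1$ and $n\ge\log p$, the error is at most $C\varsigma^4(K+1)\log p/n$ with probability $1-p^{-2}$. The choice $t=1$ gives the optimal expected risk.

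**Theorem 5.3 (Minimax rate).** *For an integer $1\le s\le p^2$, let $\mathcal F_s$ be the class of centered laws satisfying Assumption 5.1 and $\|L\Sigma^\star\|_0\le s$. Then*

$$\inf_{\widetilde\Sigma}\sup_{\mathcal F_s}\mathbb E\|\widetilde\Sigma-\Sigma^\star\|_F^2\asymp\varsigma^4\min\Big\{\frac sn\log\big(e\min\{s,p^2/s\}\big),\ s,\ p\Big\}.$$

*The estimator $\widehat\Sigma$ with $t=\eta=1$ attains the upper bound for all $s$ simultaneously. The lower bound holds for Gaussian laws, on every grid, with a universal constant.*

Grids of unbounded mesh ratio cost at most logarithmic factors.

**Proposition 5.4 (Arbitrary grids).** *Take $A=A_0\log p$ in (2), with $A_0$ a large universal constant. Under Assumption 5.1, on every grid, the squared error is at most*

$$\inf_{\Sigma\in\mathbb S(p)}\Big\{(1+\eta)\|\Sigma-\Sigma^\star\|_F^2+C\eta^{-1}\sigma^2(1+\|L\Sigma\|_0)\,\phi(t+\log p)\log p\Big\},$$

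*both in expectation and with probability at least $1-e^{-t}$. Here $C$ is universal.*

### 5.3 Comparison with folded-concave regularization

Let $m_i=i$ and let $S$ be the full sample covariance. Anonymous (2027) considers

$$\min_{\Sigma\succeq0}\ \tfrac12\|\Sigma-S\|_F^2+\sum_q\rho_\lambda(|(L\Sigma)_q|).\tag{4}$$

The penalty is nondecreasing, concave and differentiable on $(0,\infty)$, with $\rho_\lambda(0)=0$, right derivative $\lambda$ at zero, and $\rho_\lambda(z)+\mu z^2/2$ convex. That paper's curvature condition $\frac32\mu C_L^2<1$ implies $\mu\le3$, since $C_L\ge1/2$.

Put $\mathcal U=\ker L_{\mathcal A^c}$, $\overline K=\dim\mathcal U$ and $g_{\mathcal A}=\max_{q\notin\mathcal A}\|L_{\mathcal A^c}^+e_q\|_F$. Up to constants, the earlier oracle bound is the infimum of

$$\mathfrak R_\lambda(\Sigma,T)=\|\Sigma-\Sigma^\star\|_F^2+4\sum_{q\notin T}\rho_\lambda(|(L\Sigma)_q|)+16C_L^2\lambda^2|T|$$

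plus a projected-noise term, which is estimated there by $\sigma^2(\overline K+\log p)$.

**Proposition 5.5 (Comparison).** *Let $m_i=i$ and $\mu\le3$.*

1. *If $K\ge1$, then $\overline K+C_L^2g_{\mathcal A}^2K\ge cp^2$.*
2. *If $n\ge\log p$ and $\lambda\ge\sigma g_{\mathcal A}\sqrt{\log p}$, the right side of (3) with $t=\eta=1$ is at most $C\{\inf\mathfrak R_\lambda+\sigma^2(\overline K+\log p)\}$.*
3. *For large $p$ and $n\ge p^{3/2}$, there is a Gaussian law with $\varsigma=2$ and $K\le4p$ for which the following holds with probability at least $c$. For every $\lambda>0$, every stationary point $\widetilde\Sigma$ of (4) satisfies $\|\widetilde\Sigma-\Sigma^\star\|_F^2\ge cp^{3/2}/n$.*

Thus our expected-risk bound is never larger in order than the earlier bound. Under exact sparsity it is smaller by a factor of at least $cp^2/(K\log(eK))$.

## 6 CONCLUSION

On grids of bounded mesh ratio, a covariance surface with $s$ slope changes can be estimated in polynomial time with risk $O(\varsigma^4s\log(es)/n)$, and Theorem 5.3 gives the exact order in every regime. As in the earlier analysis, tuning uses the sub-Gaussian scale. We have not determined the exact logarithms on arbitrary grids, and we report no numerical experiments.

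## REFERENCES

Anonymous. Covariance estimation with piecewise-smooth regularization. Under review at ICLR, 2027.

J. Bigot, R. Biscay, J.-M. Loubes, and L. Muñiz-Alvarez. Nonparametric estimation of covariance functions by model selection. *Electronic Journal of Statistics*, 4, 2010.

L. Birgé and P. Massart. An adaptive compression algorithm in Besov spaces. *Constructive Approximation*, 16, 2000.

S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, 49, 2021.

A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 121, 1999.

E. De Giorgi, M. Carriero, and A. Leaci. Existence theorem for a minimum problem with free discontinuity set. *Archive for Rational Mechanics and Analysis*, 108, 1989.

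D. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 25, 1997.

Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 46, 2018.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182, 2015. arXiv:1304.4132.

A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.

N. Puchkin, F. Noskov, and V. Spokoiny. Sharper dimension-free bounds on the Frobenius distance between sample covariance and its expectation. arXiv:2308.14739, 2023.

V. Sadhanala, Y.-X. Wang, A. Hu, and R. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758, 2021.

## A GEOMETRY OF SPARSE SLOPE CHANGES

**Lemma A.1 (From cells to rings).** *Let $B=\sum_QB_Q$ with $B_Q\in\mathcal B_Q$, where at most $k$ cells in the sum have depth greater than $h$. Then $B\in\mathcal M(h,7k)$. Consequently,*

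$$\mathcal M(h,k)-\mathcal M(h',k')\subseteq\mathcal M\big(h\vee h',14(k+k')\big).\tag{5}$$

*Proof.* Mark those at most $k$ cells. Call a cell a *fork* if at least two of its children contain marked cells. There are at most $k$ forks.

Apply the following recursion to each depth-$h$ cell. If the current cell $Q$ has no marked proper subcell, output $Q$. Otherwise let $Q'$ be the smallest cell containing all its marked proper subcells. If $Q'\ne Q$, then $Q'$ is marked or a fork; output $Q\setminus Q'$ and continue with $Q'$. If $Q'=Q$, then $Q$ is a fork; continue with its children.

Every marked cell is visited, so every cell in the sum is a union of output rings. Hence $B$ is bilinear on each ring. An extra ring is a marked cell, is a child of a fork, or has a marked cell or fork as its hole. The holes are distinct, so there are at most $k+4k+2k$ extra rings.

For (5), write each ring component as a difference of at most two cell components. □

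**Lemma A.2 (Approximation).** *There are universal constants $C_0,C$ such that, for all $\Sigma$, $T$, $h\le D$ and $k\ge\max\{1,|T|\}$, some $B\in\mathcal M(h,C_0k)$ satisfies*

$$\|\Sigma-B\|_F\le C\kappa^5\,\frac{pV}{2^h\sqrt k},\qquad V=\|(L\Sigma)_{T^c}\|_1.$$

*Proof.* Constants in this proof are universal. For $p<100$, take $B=\Sigma$. Otherwise consider a cell $Q$ of depth at most $D$ and put $\ell=\ell_Q\ge100$. Let $\tau(Q)$ count the stencils of $T$ contained in $Q$. Let $V(Q)$ be the sum of $|(L\Sigma)_q|$ over the other stencils contained in $Q$.

*Step 1: local fits.* Suppose $\tau(Q)<\ell/1000$. Call a row or column of $Q$ *good* if it contains no stencil of $T$ and its sum of $|(L\Sigma)_q|$ is at most $1000V(Q)/\ell$. Fewer than $\ell/500$ lines fail to be good.

A slope change has size at most $2\kappa|(L\Sigma)_q|$, and a line spans grid length at most $\kappa\ell$. On each good line, $\Sigma$ is therefore uniformly within $2000\kappa^2V(Q)$ of an affine function of the grid coordinate.

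We repeatedly use extrapolation: an affine function bounded by $\delta$ at two indices at least $c\ell$ apart is bounded by $C\kappa\delta$ on any interval of at most $2\ell$ indices containing them.

Call a row or column *early* if its position in its defining interval is at most $\ell/10$. There are two good early rows at least $0.07\ell$ apart. Let $f_Q$ be the bilinear function agreeing with their affine approximants. Both rows meet every non-early column inside $Q$, even when $Q$ is a triangle. Extrapolation along columns gives

$$|\Sigma-f_Q|\le C\kappa^3V(Q)\quad\text{on every good non-early column of }Q.\tag{6}$$

If $\tau(Q)\ge\ell/1000$, set $f_Q=0$. In both cases let $F_Q\in\mathcal B_Q$ be the matrix given by $f_Q$.

*Step 2: consecutive scales.* Define

$$G_Q=\begin{cases}\sum_{Q'\text{ child of }Q}F_{Q'}-F_Q,&\operatorname{depth}Q<D,\\ \Sigma1_Q-F_Q,&\operatorname{depth}Q=D.\end{cases}$$

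Call $Q$ *calm* if $\tau(Q)<\ell/2000$. We claim that

$$\|G_Q\|_F\le C\kappa^5\ell_QV(Q)\quad\text{for every calm }Q.\tag{7}$$

If the depth is less than $D$, then (6) applies to $Q$ and to each child $Q'$. Put $\ell'=\ell/2\ge100$. At least $0.49\ell'$ columns of $Q'$ have position greater than $\ell'/2$, and these are non-early in both cells. Fewer than $0.006\ell'$ of them fail to be good in one of the cells. Choose two remaining columns at least $0.4\ell'$ apart.

They meet the rows of $Q'$ in positions $1$ and $\lfloor\ell'/2\rfloor$. At these four intersections, $|f_Q-f_{Q'}|\le C\kappa^3V(Q)$. Extrapolating in both variables bounds this difference by $C\kappa^5V(Q)$ on $Q'$, which proves (7).

At depth $D$ we have $\ell<200$, so every line is good. A point in an early column lies in a row that meets all non-early columns. Extrapolating (6) along that row again proves (7).

*Step 3: truncation.* Telescoping gives

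$$\Sigma=\sum_{\operatorname{depth}Q=h}F_Q+\sum_{h\le\operatorname{depth}Q\le D}G_Q.$$

Form $B$ by keeping the first sum, all $G_Q$ with $Q$ not calm, and, at depth $h+a$, the $\lfloor k2^{-a}\rfloor$ terms with largest $V(Q)$ (all of them if there are fewer).

The number of cells that are not calm is at most $\sum_{d\le D}2000|T|/\ell_d\le40|T|$. Thus at most $42k$ terms $G_Q$ are kept. Each is a sum of boundedly many cell components, using one-point cells when $Q$ has depth $D$. Lemma A.1 gives $B\in\mathcal M(h,C_0k)$.

A discarded cell at depth $h+a$ has $V(Q)\le2^aV/k$, so these cells satisfy $\sum V(Q)^2\le2^aV^2/k$. They are disjoint, and (7) gives

$$\|\Sigma-B\|_F\le C\kappa^5\sum_{a\ge0}p2^{-h-a}\,2^{a/2}V/\sqrt k.\qquad\square$$

Write $\|H\|_\psi=\sum_{a,a'}|\psi_a^\top H\psi_{a'}|$. This norm dominates the nuclear norm $\|H\|_*$.

**Lemma A.3 (Haar coefficients).** *For every ring $R$ and $B\in\mathcal B_R$,*

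$$\|B\|_\psi\le C\|B\|_F,\qquad\sum_a|\psi_a^\top B\psi_a|^{2/3}\le C\|B\|_F^{2/3}.$$

*Proof.* Call $H\in\mathcal B_Q$ an *atom* if $Q=(I\times I')\cap\Delta$ is a cell and $H$ is given by a bilinear function bounded by $1/\ell_Q$ on $I\times I'$. We first write $B$ as a combination of boundedly many atoms with coefficients $O(\|B\|_F)$.

Let $Q$ be the outer cell of $R$. If $\ell_Q<100$, use one-point cells. Otherwise $R$ contains a child of $Q$, hence a product $E\times E'$ of intervals with at least $\ell_Q/5$ elements each. For affine $g$, extrapolation from the points of smallest $|g|$ in the first and last thirds of $E$ gives

$$\max_{i\in I}g(m_i)^2\le C\ell_Q^{-1}\sum_{i\in E}g(m_i)^2.$$

Applying this in both variables bounds the bilinear function of $B$ by $C\|B\|_F/\ell_Q$ on $I\times I'$. One atom on $Q$ and one on the hole therefore suffice.

It remains to bound both expressions for an atom $H$. Put $\ell=\ell_Q$. A Haar vector of depth $d$ has entries $O(\ell_d^{-1/2})$.

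Let $E$ be any interval with $|E|\le2\ell$. At each depth $d$, at most two Haar coefficients of $1_E$ are nonzero, and they are $O(\min\{\ell_d^{1/2},\ell\,\ell_d^{-1/2}\})$. Including the constant vector, their absolute sum is $O(\sqrt\ell)$. Hence $\|1_E1_{E'}^\top\|_\psi\le C\ell$ for any two such intervals.

Rescale the grid coordinates on $I$ and $I'$ affinely onto $[0,1]$, using zero for a singleton, and call them $u,v$. The four coefficients of the atom's bilinear function are then $O(1/\ell)$. We have

$$u_i=\int_0^11\{u_i>z\}\,dz,\qquad u_i\wedge u_j=\int_0^11\{u_i>z\}1\{u_j>z\}\,dz,$$

and $u_i\vee u_j=u_i+u_j-u_i\wedge u_j$. So $H$, whether its cell is a rectangle or a triangle, is a signed mixture of matrices $1_E1_{E'}^\top$ with total mass $O(1/\ell)$. This gives $\|H\|_\psi\le C$.

For the second bound, consider first the depths $d$ with $\ell_d\ge\ell$. At most one Haar vector per depth contributes, and $|\psi^\top H\psi|\le C\ell/\ell_d$. The constant vector contributes $O(1)$.

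Finer vectors contribute only if $I=I'$ and they are supported in $I$. There are at most $2^a$ such vectors $a$ levels below $I$. On the square of the support, $H$ oscillates by at most $C2^{-a}/\ell$. Since $\psi$ sums to zero and $\|\psi\|_1^2\le C2^{-a}\ell$, we get $|\psi^\top H\psi|\le C4^{-a}$. Finally, $\sum_a2^a4^{-2a/3}<\infty$. □

**Lemma A.4 (Effective dimension).** *We have $r\le C(K+1)$ and $\|\Sigma^\star\|_F^2\le C\varsigma^4(K+1)$.*

*Proof.* Lemma A.2 with $T=\mathcal A$ and $h=0$ writes $\Sigma^\star=\sum_RB_R$ over at most $C(K+1)$ disjoint rings. By Lemma A.3,

$$\|B_R\|_F^2=\langle\Sigma^\star,B_R\rangle\le2\varsigma^2\|B_R\|_*\le C\varsigma^2\|B_R\|_F.$$

The second bound of that lemma and subadditivity of $z^{2/3}$ now bound $r$. Also, $\|\Sigma^\star\|_F^2\le2\varsigma^2\operatorname{tr}\Sigma^\star\le C\varsigma^4r$. □

Let $\mathcal V_h=\bigoplus_{\operatorname{depth}Q=h}\mathcal B_Q$.

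**Lemma A.5 (Norms on a model).** *Each $H\in\mathcal M(h,k)$ is an orthogonal sum $H'+H''$ with $H'\in\mathcal V_h$ and $\|H''\|_\psi\le C\sqrt k\|H\|_F$. Moreover,*

$$\|H\|_*^2\le C\max\{2^h,k\wedge p\}\|H\|_F^2.$$

*Proof.* Let $H''$ be the part on extra rings. Lemma A.3 and Cauchy–Schwarz give the first claim. Since its rank is at most $p$, also $\|H''\|_*\le C\sqrt{k\wedge p}\,\|H\|_F$.

The part of $H'$ on off-diagonal cells has columns that are affine on each depth-$h$ interval, so its rank is at most $2^{h+1}$. For the $2^h$ diagonal cells, apply Lemma A.3 and Cauchy–Schwarz again. □

## B PROOFS OF THE UPPER BOUNDS

Let $\varepsilon$ be either $\varepsilon_1=S_1-\Sigma^\star$ or $\varepsilon_2=S_2-\Sigma^\star$. Diagonalizing a fixed symmetric $H$ shows that $x^\top Hx$ has sub-exponential norm at most $C\varsigma^2\|H\|_*$. For $v\ge\sigma^2\|H\|_*^2$, Bernstein's inequality gives

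$$\mathbb P\{\langle H,\varepsilon\rangle^2>Cv\phi(u)\}\le2e^{-u}.$$

Integrating this tail from $6u$ and using $\phi(6u)\le36\phi(u)$ yields, with universal constants,

$$\mathbb E\big(\langle H,\varepsilon\rangle^2-Cv\phi(u)\big)_+\le Cve^{-3u},\qquad u\ge0.\tag{8}$$

Write $X\preccurlyeq a$ if $\mathbb E(X-Ca)_+\le Cae^{-t}$. Such bounds can be added. They imply $\mathbb EX\le2Ca$ and $\mathbb P(X>2Ca)\le e^{-t}$.

**Lemma B.1 (Noise).** *Let $N_k$ be the sum of the $k$ largest squares among $\xi_{aa'}=\psi_a^\top\varepsilon_1\psi_{a'}$, or of all of them if $k>p^2$. Then*

$$\|\Pi_{\mathcal V_h}\varepsilon_1\|_F^2\preccurlyeq\sigma^24^h\phi(t),\qquad N_k\preccurlyeq\sigma^2k\,\phi(t+\Lambda_k).$$

*Proof.* By Lemma A.3, $\mathcal V_h$ has an orthonormal basis of at most $4^{h+1}$ matrices of bounded nuclear norm. Apply (8) to each with $u=t$.

For $N_k$, use $N_k\le kz+\sum_{a,a'}(\xi_{aa'}^2-z)_+$ with $z=C\sigma^2\phi(u)$ and $u=t+\log(1+p^2/k)$. By (8), the sum has expectation at most $C\sigma^2ke^{-t}$. This proves the bound with the second logarithm in $\Lambda_k$.

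For the first logarithm, it suffices to show

$$\max_{a,a'}\xi_{aa'}^2\preccurlyeq\sigma^2\phi\big(t+\log(1+r)\big).\tag{9}$$

Normalize $\varsigma=1$. Order the variables $y_a=\psi_a^\top x$ by decreasing variance, so that $\mathbb Ey_a^2\le(r/a)^{3/2}$. Put $a_0=\lceil((1+r)e^t)^{10}\rceil$. Summing (8) with $u=t+\log a_0$ proves (9) for the maximum over $a,a'\le a_0$.

For $a>a_0$, put $Y_a=\max_{a'\le a}|y_{a'}|$. Symmetrization and the conditional maximal inequality for Rademacher sums give

$$\mathbb E\max_{a'\le a}\xi_{aa'}^2\le\frac{C\log(2a)}n\,\mathbb E[y_a^2Y_a^2].$$

Since $y_a^2Y_a^2\le|y_a|^{5/3}Y_a^{7/3}$, Hölder's inequality and Assumption 5.1 give

$$\mathbb E[y_a^2Y_a^2]\le(\mathbb Ey_a^2)^{5/6}(\mathbb EY_a^{14})^{1/6}\le C(r/a)^{5/4}\log^{7/6}(2a).$$

The sum of the expected maxima over $a>a_0$ is thus at most $Cn^{-1}r^{5/4}a_0^{-1/8}\le Cn^{-1}e^{-t}$. As $\xi$ is symmetric, (9) follows. □

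*Proof of Theorem 5.2.* Fix deterministic $(\Sigma,T,k,b)$. Let $h=\min\{D,\lfloor\log_2b\rfloor\}$, so that $b/200\le2^h\le b$. Let $k'$ be the least power of two that is at least $\min\{C_0k,p^2\}$, and put $\theta=(h,k')$. Then $k'\le Ck$ and $\Lambda_{k'}\le\Lambda_k+C$. Lemma A.2 provides $B\in\mathcal M(h,k')$ with

$$\|B-\Sigma\|_F^2\le Cp^2\|(L\Sigma)_{T^c}\|_1^2/(b^2k).\tag{10}$$

*Fitting.* Write $e_\theta=\|\widehat B_\theta-\Sigma^\star\|_F$ and $e=\|B-\Sigma^\star\|_F$. Separating the $k'$ largest noise coefficients from the rest shows that every $H$ satisfies

$$|\langle\varepsilon_1,H\rangle|\le N_{k'}^{1/2}\big(\|H\|_F+\|H\|_\psi/\sqrt{k'}\big).$$

Put $Z=\|\Pi_{\mathcal V_h}\varepsilon_1\|_F+CN_{k'}^{1/2}$. Optimality of $\widehat B_\theta$, (5) and Lemma A.5 give

$$e_\theta^2\le e^2+2\langle\varepsilon_1,\widehat B_\theta-B\rangle\le e^2+2Z(e_\theta+e).$$

Therefore

$$e_\theta\le\|\Sigma-\Sigma^\star\|_F+\|B-\Sigma\|_F+2Z.\tag{11}$$

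*Selection.* Condition on $S_1$. For each candidate $\vartheta$, let $Z_\vartheta$ be the inner product of $\varepsilon_2$ with the normalized difference $\widehat B_\vartheta-\widehat B_\theta$, or zero if that difference vanishes. By (5) and Lemma A.5, the normalized difference has squared nuclear norm at most $Cw$, where $w=w_\theta\vee w_\vartheta$.

Apply (8) with $u=t+\log w$. For a constant $C_1$ independent of $A$,

$$W:=\sum_\vartheta\big(Z_\vartheta^2-C_1\sigma^2(\omega_\theta+\omega_\vartheta)\big)_+\quad\text{satisfies}\quad\mathbb EW\le C\sigma^2e^{-t}\sum_\vartheta w_\vartheta^{-2}\le C\sigma^2e^{-t}.$$

The last step uses $w_{(h,k)}^{-2}\le2^{-h}/(k\wedge p)$ and the dyadic range of $k$.

Let $\alpha=\eta/8$ and $A\ge16C_1$. Expand (2) and use

$$2|Z_{\widehat\theta}|(e_{\widehat\theta}+e_\theta)\le\alpha(e_{\widehat\theta}^2+e_\theta^2)+2Z_{\widehat\theta}^2/\alpha.$$

The penalty absorbs the term in $\omega_{\widehat\theta}$, leaving

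$$(1-\alpha)e_{\widehat\theta}^2\le(1+\alpha)e_\theta^2+2A\eta^{-1}\sigma^2\omega_\theta+2W/\alpha.$$

Since $(1+\alpha)^2/(1-\alpha)\le1+\eta$, inequality (11) implies

$$e_{\widehat\theta}^2\le(1+\eta)\|\Sigma-\Sigma^\star\|_F^2+\frac C\eta\big(\|B-\Sigma\|_F^2+Z^2+\sigma^2\omega_\theta+W\big).\tag{12}$$

*The penalty.* If $k'\le p^{3/2}$, then $\log(k'\wedge p)\le2\Lambda_{k'}$. Otherwise $p\,\phi(t+\log p)\le p(1+\log p)^2\phi(t)\le Ck'\phi(t)$. Also $2^h\phi(t+\log2^h)\le C4^h\phi(t)$. Hence

$$\omega_\theta\le C\{b^2\phi(t)+k\,\phi(t+\Lambda_k)\}.$$

Insert this, (10), Lemma B.1 and the bound on $\mathbb EW$ into (12). Clipping is the projection onto a convex set containing $\Sigma^\star$, so it cannot increase the error. This proves both claims for the fixed tuple. Choosing the tuple within $\sigma^2$ of the deterministic infimum and enlarging $C$ proves (3). □

*Proof of the upper bound in Theorem 5.3.* Put $\gamma=\log(e\min\{s,p^2/s\})$. Lemma A.4 gives $1+\Lambda_s\le C\gamma$. If $\gamma\le n$, use $(\Sigma,T,k,b)=(\Sigma^\star,\mathcal A,s,1)$ in (3) to get $C\varsigma^4s\gamma/n$.

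For every $n$, the choice $(0,\varnothing,1,1)$ and Lemma A.4 give $C\varsigma^4(s+\log^2(es))\le C\varsigma^4s$. This also covers $\gamma>n$. Finally, clipping bounds the error by $4\varsigma^4p$. □

*Proof of Proposition 5.4.* Constants here are universal. We claim that, on every grid,

$$\|B\|_*\le C\sqrt{\log p}\,\|B\|_F\quad\text{for every ring }R\text{ and }B\in\mathcal B_R.\tag{13}$$

Cutting $[p]$ at the endpoints of the intervals defining $R$ splits it into boundedly many rectangles and triangles. A rectangle contributes a matrix of rank at most four.

On a triangle, $B_{ij}$ is a combination of $1$, $m_i+m_j$, $m_im_j$ and $|m_i-m_j|$. The last kernel is negative semidefinite on vectors summing to zero. So $B$ is semidefinite on a subspace of codimension at most two, and $\|B\|_*\le|\operatorname{tr}B|+4\|B\|_F$.

The diagonal is quadratic in $m_i$. Split the index interval into at most four parts on which the diagonal has constant sign and monotone absolute value. Index one part, reversing it if needed, so that $a_j=|B_{jj}|$ is nonincreasing in $j=1,2,\dots$.

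Checking the four monomials shows that, for $i\le l\le j$, the quantity $B_{il}+B_{lj}-B_{ij}$ is the linear interpolation of $B_{ii}$ and $B_{jj}$ at $m_l$. Hence

$$a_j^2\le3(B_{il}^2+B_{lj}^2+B_{ij}^2).$$

Divide by $j$ and sum over all triples with $j/2\le i\le l\le j$. Each $j$ has at least $j^2/8$ pairs $(i,l)$. A given entry receives total weight at most $2$, $1$ and $1$ in the three positions. Thus $\sum_jja_j^2\le96\|B\|_F^2$, and Cauchy–Schwarz proves (13).

Now repeat the proof of Theorem 5.2 with $T=\operatorname{supp}(L\Sigma)$, $k=1+|T|$ and $h=0$. Lemma A.2 gives $B=\Sigma$, whatever $\kappa$ is. By (5), we may take $Z^2=Ck\max_R\|\Pi_{\mathcal B_R}\varepsilon_1\|_F^2$. There are at most $Cp^3$ rings, so (8) and (13) give

$$Z^2\preccurlyeq\sigma^2k\,\phi(t+\log p)\log p.$$

By (13), the nuclear-norm bound of Lemma A.5 holds with an extra factor $\log p$. The selection step therefore holds with $\sigma^2$ replaced by $\sigma^2\log p$. □

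## C PROOFS OF THE LOWER BOUNDS AND THE COMPARISON

*Proof of the lower bound in Theorem 5.3.* A Gaussian law with $\|\Sigma\|_{\rm op}\le\varsigma^2/2$ satisfies Assumption 5.1. Put $q=s\wedge p$, so that $q^2/s=\min\{s,p^2/s\}\ge1$.

If $q<1000$, the claimed rate is $O(\varsigma^4/n)$. Since $\|L(e_1e_1^\top)\|_0=1$, it suffices to apply Le Cam's two-point bound to the covariances $ve_1e_1^\top$ with $v=\varsigma^2/4$ and $v=(\varsigma^2/4)(1+1/(2\sqrt n))$.

For $q\ge1000$, set

$$d=\max\{1,\lfloor s/(100q)\rfloor\},\qquad a=\lfloor q/(24d)\rfloor,\qquad N=d^2a.$$

Then

$$a\ge\max\{4,q^2/(48s)\},\qquad q/48\le da\le q/24,\qquad\max\{20,s/9600\}\le N\le s/24.$$

Consider the $da\times da$ matrices made of $d^2$ permutation blocks of size $a$. There are $(a!)^{d^2}\ge a^{N/2}$ of them, each encoded by a word in $[a]^N$. A Hamming ball of radius $N/32$ has at most $2^{0.21N}a^{N/32}\le a^{N/4}$ words. Greedy packing gives a family $\mathcal C$ of at least $a^{N/4}$ matrices whose supports differ pairwise in at least $N/32$ positions.

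Each matrix defines a $d$-regular bipartite graph. For $d\ge2$, every such graph has a signed adjacency matrix $M$ with $\|M\|_{\rm op}\le2\sqrt{d-1}$ (Marcus et al., 2015, Theorem 5.3, with the symmetry of bipartite spectra). For $d=1$ the norm is one. Fix such a signing for each graph and put

$$\Sigma_M=\frac{\varsigma^2}4(I_{2da}+\delta M)\oplus0,\qquad\delta^2=\frac1{16}\min\Big\{\frac{\log a}n,\frac1d\Big\}.$$

We have $\|\delta M\|_{\rm op}\le1/2$. Each matrix entry affects at most three coordinates of $L\Sigma_M$, so $\|L\Sigma_M\|_0\le3(2da+2N)\le s$. These Gaussian laws therefore lie in $\mathcal F_s$.

Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$, the $n$-sample Kullback–Leibler divergence of each law from the one with $M=0$ is at most $n\delta^2N\le\frac14\log|\mathcal C|$. As $|\mathcal C|\ge16$, Fano's inequality gives testing error at least $1/2$. The minimax risk is thus at least

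$$c\varsigma^4\delta^2N\ge c\varsigma^4\min\{(s/n)\log(eq^2/s),\ q\}.\qquad\square$$

*Proof of Proposition 5.5.* We first construct test matrices. For an integer $1\le\ell\le p/4$, pack each half of $[p]$ with disjointly supported tents $i\mapsto(\ell-|i-i_0|)_+$. A tent $f$ has $\|f\|_2^2\asymp\ell^3$, $\|f\|_1=\ell^2$, and second differences of bounded absolute sum. Normalize $fg^\top+gf^\top$, taking one tent from each half. This gives at least $c_0p^2/\ell^2$ orthonormal matrices $H_a$ of rank two with

$$\|LH_a\|_1\le C/\ell.\tag{14}$$

*Part 1.* Put $c_1=\min\{c_0/2,1/16\}$. The claim is immediate if $\overline K>c_1p^2$. Otherwise take $\ell=\lfloor p\sqrt{c_1/\overline K}\rfloor$, which gives at least $2\overline K$ test matrices. Since $\sum_a\|\Pi_{\mathcal U}H_a\|_F^2\le\overline K$, one of them satisfies

$$2^{-1/2}\le\|\Pi_{\mathcal U^\perp}H_a\|_F=\|L_{\mathcal A^c}^+L_{\mathcal A^c}H_a\|_F\le Cg_{\mathcal A}/\ell.$$

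Hence

$$g_{\mathcal A}\ge cp/\sqrt{\overline K}\qquad\text{whenever }\overline K\le c_1p^2.\tag{15}$$

An element of $\ker L$ is determined by its first two rows in $\Delta$, which are affine. Thus $\overline K\le K+4\le5K$, and the claim follows.

*Part 2.* If $\overline K>c_1p^2$, use $(\Sigma^\star,\mathcal P,p^2,1)$ in (3). Otherwise fix $(\Sigma,T)$. Let $T'$ be $T$ together with all $q$ for which $|(L\Sigma)_q|>\lambda/3$, and put $V=\|(L\Sigma)_{(T')^c}\|_1$. Since $\rho_\lambda(z)\ge\frac\lambda2\min\{z,\lambda/3\}$,

$$\mathfrak R_\lambda(\Sigma,T)\ge\|\Sigma-\Sigma^\star\|_F^2+c(\lambda V+\lambda^2|T'|).$$

In (3), use $T'$, $b=\sqrt{\overline K}$ and $k=1+|T'|+pV/(b\sigma\sqrt{\log p})$. The bracket is at most

$$C\big\{\sigma^2(\overline K+\log p)+\sigma^2|T'|\log p+(p/b)\,\sigma\sqrt{\log p}\,V\big\}.$$

By (15), $\lambda\ge c(p/b)\sigma\sqrt{\log p}$. Together with $p/b\ge1$, this proves the claim.

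*Part 3.* For $1\le i\le p/8$, let $E_i$ have ones at $(3i,3i+\lfloor p/2\rfloor)$ and its transpose, and zeros elsewhere. Put

$$\delta=p^{1/4}/\sqrt n,\qquad\Sigma^\star=I+\delta\sum_iE_i.$$

The eigenvalues lie in $[1/2,3/2]$, and $K\le4p$. A singular $\widetilde\Sigma$ has squared error at least $1/4\ge p^{3/2}/(4n)$. For a positive definite stationary point, the constraint is inactive, so

$$S-\widetilde\Sigma=L^\top z,\qquad\|z\|_\infty\le\lambda,\tag{16}$$

where $z$ is a subgradient of the penalty at $L\widetilde\Sigma$. Write $\varepsilon=S-\Sigma^\star$.

*Large $\lambda$.* Suppose $\lambda\ge5\delta$. By the Chebyshev and Markov inequalities, with probability $1-O(p^{-1/2})$ at least half the indices $i$ satisfy $|\langle\varepsilon,E_i\rangle|\le2\delta$. Fix one. The vector $LE_i$ has six nonzero coordinates, of sizes $1/2$ or $1$, and $\|LE_i\|_1=4$.

Suppose every entrywise error on these six stencils were below $\delta/10$. There, $L\widetilde\Sigma$ would have the signs of $LE_i$ and size at most $1.2\delta$. The corresponding $z_q$ would have the same signs and size at least $\lambda-3.6\delta\ge\delta$. Then (16) would give $\langle S-\widetilde\Sigma,E_i\rangle\ge4\delta$, although this quantity is at most $2.2\delta$.

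So some entry on these stencils has error at least $\delta/10$. The stencils belonging to different $i$ are disjoint, and the squared error is at least $cp\delta^2=cp^{3/2}/n$.

*Small $\lambda$.* Suppose $\lambda<5\delta$. For any $\ell$, each $\langle\varepsilon,H_a\rangle$ has variance at least $1/(2n)$ and fourth moment at most $C/n^2$. By Paley–Zygmund, its absolute value exceeds $c_2/\sqrt n$ with probability at least $c_3$. Hence, with probability at least $c_3/2$, this occurs for a fraction at least $c_3/2$ of the test matrices.

Take $\ell=\lceil C_2p^{1/4}\rceil$ with $C_2$ large. By (14) and (16), $|\langle S-\widetilde\Sigma,H_a\rangle|\le c_2/(2\sqrt n)$ for every $a$. Bessel's inequality then gives

$$\|\widetilde\Sigma-\Sigma^\star\|_F^2\ge\frac{cp^2}{\ell^2n}\ge\frac{cp^{3/2}}n.$$

Neither event depends on $\lambda$. For large $p$, their intersection has probability at least $c_3/4$. □
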